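# Sharp Fisher–Rao breakdown points for centers of time warping functions that commute with composition and inversion

Claude

*Autonomous unpublished manuscript*

**Keywords:** Functional data analysis; Template estimation; Time warping; Band depth; Equivariance; Breakdown point

## Abstract

A template for functional data with phase variability is fixed by choosing a center of $n$ time warping functions. The band depth median has been preferred to the Karcher median for this task because it commutes with both composition and inversion. The robustness compatible with these two properties is determined here. An estimator resists $k$ outliers if its worst Fisher–Rao error tends to zero as the log-derivatives of the other $n-k$ warpings tend to zero in $C^\alpha$. For $n\ge3$ and $k\ge1$, such an estimator with both properties exists if and only if $\alpha\ge1$ and $n\ge3k+1$. Estimates may have corners and ties, and no continuity or symmetry in the data is assumed. For $\alpha<1$, one outlier drives every estimator with both properties and finitely many ties to the maximal error $\pi/2$. For $\alpha\ge1$, a minimum distortion median attains the optimal breakdown point $\lceil n/3\rceil/n$.

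## 1. Introduction

Registration separates the timing of functional observations from their shape. In the Fisher–Rao framework (Srivastava et al., 2011), aligning two functions gives their relative time warping. To obtain a template, one must also choose a center of these warpings. The available choices include the Karcher mean (Kurtek et al., 2011), the Karcher median (Kurtek et al., 2013), and medians based on functional depth (López-Pintado and Romo, 2009; Arribas-Gil and Romo, 2012; Arribas-Gil and López-Pintado, 2026).

Cleveland et al. (2018) studied this choice in the model

$$f_i(t)=c_i(g\circ\gamma_i)(t)+e_i,\qquad t\in[0,1],\quad i=1,\dots,n, \tag{1}$$

with template $g$, warpings $\gamma_i$, scales $c_i>0$ and shifts $e_i$. They showed that the band depth median of warpings commutes with composition and with inversion, while the Karcher median commutes only with composition. Their consistency argument uses both properties, and they illustrated robustness by examples. This leaves a natural question: "How robust can an estimator with both properties be?"

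We answer it with error measured by the Fisher–Rao distance, the metric of the registration itself. The answer depends on how the uncontaminated warpings are controlled. If they are close to the identity only in $C^{1+\alpha}$ with $\alpha<1$, no estimator with both properties resists one outlier. If they are close in $C^2$, any fraction below one third can be resisted. No additional smoothness raises this fraction. The Karcher median resists any fraction below one half in all these cases, so the loss is the price of the inverse property.

The closest general theory is that of Davies and Gather (2005), who bound the breakdown point of equivariant estimators using transformations that fix part of the data. They also note a planar sample at which affine equivariance limits the breakdown point to one third. Metric-based centers commonly attain one half (Lopuhaä and Rousseeuw, 1991; Fletcher et al., 2009; Lee and Jung, 2024; Cardoso-Perelló and González-Sanz, 2026), but are not required to commute with inversion. Means with both properties have been studied on Lie groups (Pennec and Arsigny, 2013). To our knowledge, the optimal breakdown point under both properties has not been determined for warpings.

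Our proofs borrow three ideas from one-dimensional dynamics. The first is the distortion argument of Kopell (1970). The second is the failure of such rigidity below $C^2$ (Tsuboi, 1995; Deroin et al., 2007). The third is the creation of a periodic distortion by a local perturbation, familiar from the Mather invariant (see Eynard-Bontemps and Navas, 2021). We prove the versions that we need.

Section 2 states the upper bounds and constructs an estimator that attains them. Section 3 examines the existing medians. Section 4 treats other measures of smoothness and error, and Section 5 concludes. Proofs are collected in the Appendices.

## 2. Methods

We first fix notation, then state what equivariance rules out, and finally construct an optimal estimator. Throughout, $n\ge3$.

### 2.1. Basic notions on phase variability

Let $\Gamma$ be the group of $C^1$ maps $\gamma:[0,1]\to[0,1]$ with $\gamma(0)=0$, $\gamma(1)=1$ and $\dot\gamma>0$. Its identity is $\gamma_{id}$, and we write $\gamma\eta$ for $\gamma\circ\eta$. Estimates may lie in the larger group $\Gamma_{ac}$ of increasing bijections that are absolutely continuous together with their inverses.

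The Fisher–Rao distance

$$d(\gamma,\eta)=\cos^{-1}\int_0^1\sqrt{\dot\gamma\,\dot\eta}\,dt$$

is invariant under right composition and has supremum $\pi/2$. We use three elementary bounds, verified in Appendix A:

$$\|\dot\gamma-\dot\eta\|_1\le2d(\gamma,\eta),\qquad d(\gamma,\gamma_{id})\le\tfrac12\|\log\dot\gamma\|_\infty, \tag{2}$$

and, for any measurable set $E$,

$$\int_{E^c}\dot\gamma\le\rho\ \text{ and }\int_E\dot\eta\le\rho\quad\Longrightarrow\quad\cos d(\gamma,\eta)\le2\sqrt\rho. \tag{3}$$

For real $\alpha\ge0$, put $|\gamma|_\alpha=\|\log\dot\gamma\|_{C^\alpha}$, which may be infinite. The $C^\alpha$ norm is the sum of the supremum norms of the derivatives of orders $0,\dots,\lfloor\alpha\rfloor$, plus the usual Hölder seminorm if $\alpha$ is not an integer. Thus $|\gamma|_\alpha$ measures closeness to $\gamma_{id}$ in $C^{1+\alpha}$.

### 2.2. Framework for equivariant estimation

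#### 2.2.1. Notation of breakdown

Depth medians can have ties, so we allow sets of estimates.

**Definition 1.** An **estimator** $M$ assigns a nonempty subset of $\Gamma_{ac}$ to each sample in $\Gamma^n$. It is **finite** if all these subsets are finite. It is **equivariant** if it has the composition and inverse properties

$$M(\gamma_1\gamma,\dots,\gamma_n\gamma)=M(\gamma_1,\dots,\gamma_n)\,\gamma\quad(\gamma\in\Gamma),$$

$$M(\gamma_1^{-1},\dots,\gamma_n^{-1})=M(\gamma_1,\dots,\gamma_n)^{-1}.$$

Inverting, composing and inverting again shows that an equivariant estimator also commutes with left composition. Hence

$$M(a\gamma_1b^{-1},\dots,a\gamma_nb^{-1})=a\,M(\gamma_1,\dots,\gamma_n)\,b^{-1},\qquad a,b\in\Gamma. \tag{4}$$

We call $(a,b)$ a change of clocks.

**Definition 2.** Let $\operatorname{bias}_\alpha(M,k,\varepsilon)$ be the supremum of $d(\mu,\gamma_{id})$ over all $\mu\in M(\gamma_1,\dots,\gamma_n)$ and all samples in which at least $n-k$ members satisfy $|\gamma_i|_\alpha\le\varepsilon$. These members are called **clean**. Put

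$$\beta_\alpha(M,k)=\lim_{\varepsilon\downarrow0}\operatorname{bias}_\alpha(M,k,\varepsilon).$$

The estimator **resists $k$ outliers** if $\beta_\alpha(M,k)=0$. Its **breakdown point** is the smallest $k/n$ for which it does not.

Since $d$ is bounded, breakdown cannot mean divergence to infinity. Here it means that the error persists while the spread of the clean data vanishes. Section 4 gives a version with unbounded error.

#### 2.2.2. Limits imposed by the two properties

The first theorem rules out robustness below two derivatives.

**Theorem 1.** *Let $0\le\alpha<1$ and let $M$ be equivariant. Then $\beta_\alpha(M,1)>0$. If $M$ is finite, then $\beta_\alpha(M,1)=\pi/2$.*

The second theorem applies however smooth the clean data are.

**Theorem 2.** *There is an absolute constant $\delta>0$ such that $\beta_\alpha(M,k)\ge\delta$ for every equivariant $M$, every $\alpha\ge0$ and every $k\ge n/3$. The clean warpings can be taken from the Möbius family*

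$$\tau_s(t)=\frac{e^st}{1+(e^s-1)t},\qquad s\to0. \tag{5}$$

Both proofs construct $m$ warpings and $m$ changes of clocks. After the $i$th change, all but the $i$th warping are clean. A robust estimate would have to be near the identity after all $m$ changes, and an arithmetic relation among the clocks prevents this. Only $C^\infty$ data and clocks are used. The details are in Appendix B.

### 2.3. Robust template estimation and finite sample theory

#### 2.3.1. Estimation algorithm

Write $\operatorname{var}$ for total variation, and let $V(\gamma)=\operatorname{var}(\log\dot\gamma)$. Since $\log\dot\gamma$ vanishes somewhere,

$$\|\log\dot\gamma\|_\infty\le V(\gamma)=V(\gamma^{-1})\le|\gamma|_1. \tag{6}$$

**Definition 3.** The **joint distortion** of $S\subset\{1,\dots,n\}$ is

$$\Delta(S)=\inf_{a,b\in\Gamma}\ \max_{i\in S}V(a\gamma_ib^{-1})\in[0,\infty].$$

This is an analogue, for several maps, of the asymptotic distortion of one diffeomorphism (Eynard-Bontemps and Navas, 2021, Proposition 1.2). With $v=\log\dot a$ and $u=\log\dot b$, it is the value of a convex problem:

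$$\Delta(S)=\inf_{u,v\in C[0,1]}\ \max_{i\in S}\operatorname{var}(\log\dot\gamma_i+v\circ\gamma_i-u).$$

As in the minimum covariance determinant method (Rousseeuw, 1985), we select the least dispersed subset.

**Algorithm 1** (minimum distortion median). Given $\gamma_1,\dots,\gamma_n$ and $k\ge0$ with $n\ge3k+1$:

1. Compute $\Delta(S)$ for every $S$ of size $2k+1$.
2. Select the subsets with the smallest value.
3. Return the set $MD_k$ of their pointwise medians $\mu_S(t)=\operatorname{med}_{i\in S}\gamma_i(t)$.

#### 2.3.2. Finite sample theory

Lying in the band of two smooth warpings ordinarily says nothing about slope. The next lemma shows that it controls the slope when the joint distortion is small.

**Lemma 1.** *Let $\gamma_0,\gamma_1,\gamma_2,a,b\in\Gamma$. Suppose that $V(\gamma_1),V(\gamma_2)\le\varepsilon$ and that $V(a\gamma_ib^{-1})\le\varepsilon'$ for $i=0,1,2$. At every $t$ with $\gamma_1(t)\le\gamma_0(t)\le\gamma_2(t)$,*

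$$|\log\dot\gamma_0(t)|\le2\varepsilon+3\varepsilon'.$$

**Theorem 3.** *Let $n\ge3k+1$. The estimator $MD_k$ is finite, equivariant and symmetric in the sample, and its estimates are bi-Lipschitz. For any $\varepsilon>0$, if at least $n-k$ warpings satisfy $V(\gamma_i)\le\varepsilon$, then every $\mu\in MD_k(\gamma_1,\dots,\gamma_n)$ satisfies*

$$\|\log\dot\mu\|_\infty\le5\varepsilon,\qquad d(\mu,\gamma_{id})\le\tfrac52\varepsilon.$$

The proofs are in Appendix C. Their counting step is the one familiar from approximate agreement with faulty processors (Dolev et al., 1986). Taking the lexicographically first subset in Step 2 gives a single-valued equivariant estimator with the same bounds.

**Corollary 1.** *The largest breakdown point of an equivariant estimator is $1/n$ for $0\le\alpha<1$ and $\lceil n/3\rceil/n$ for $\alpha\ge1$.*

The upper bounds are Theorems 1 and 2. The first is attained by $MD_0$, which returns sample members. The second is attained by $MD_k$ with $k=\lfloor(n-1)/3\rfloor$.

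To apply this to model (1), suppose that pairwise registration recovers the relative warpings $\gamma_i^*=\gamma_i^{-1}\gamma_1$. Follow Algorithm 1 of Cleveland et al. (2018), with an equivariant $M$ in place of the band depth median. Any center $\bar\gamma\in M(\gamma_1^*,\dots,\gamma_n^*)$ equals $\mu^{-1}\gamma_1$ for some $\mu\in M(\gamma_1,\dots,\gamma_n)$. The estimated template is therefore

$$\hat g=\frac1n\sum_{i=1}^n f_i\circ\gamma_i^*\circ\bar\gamma^{-1}=\bar c\,(g\circ\mu)+\bar e.$$

Thus $\mu$ is exactly the phase error of the template. Under Theorem 3, its slope lies between $e^{-5\varepsilon}$ and $e^{5\varepsilon}$ whatever the $k$ outlying warpings are.

## 3. Results for existing medians

We now compare the optimum with the estimators in use. Table 1 summarizes the comparison.

**Table 1.** Breakdown points in the sense of Definition 2.

| Estimator | Composition | Inverse | $\alpha<1$ | $\alpha\ge1$ |
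|---|---|---|---|---|
| Karcher median | yes | no | $\lceil n/2\rceil/n$ | $\lceil n/2\rceil/n$ |
| Band depth median | yes | yes | at most $1/n$ | at most $1/n$ |
| Best equivariant estimator | yes | yes | $1/n$ | $\lceil n/3\rceil/n$ |

### 3.1. The Karcher median

The first row follows from the classical argument of Lopuhaä and Rousseeuw (1991). Let $\mu$ minimize $\sum_id(\gamma_i,\cdot)$ and put $D=d(\mu,\gamma_{id})$. By (2), clean warpings lie within $\varepsilon/2$ of $\gamma_{id}$. Comparing $\mu$ with $\gamma_{id}$ gives

$$0\ge(n-k)(D-\varepsilon)-kD.$$

Hence $D\le(n-k)\varepsilon/(n-2k)$ when $k<n/2$.

When $k\ge n/2$, take a sample with at most $k$ copies each of $\gamma_{id}$ and some $\gamma\ne\gamma_{id}$. Resistance and the composition property would force both $\mu$ and $\mu\gamma^{-1}$ to equal $\gamma_{id}$.

### 3.2. The band depth median

Depth can overlook outliers in shape (Nagy et al., 2017), and here one such outlier produces the maximal error. For $n=2\ell+1$, take the clean warpings $\tau_{\pm s},\dots,\tau_{\pm\ell s}$ from (5), with $s>0$ small. Add a smooth staircase lying strictly between $\tau_{-s}$ and $\tau_s$ on $(0,1)$. With many short, steep steps, its distance from $\gamma_{id}$ is arbitrarily close to $\pi/2$, by (3).

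The curves do not cross, and the staircase is the middle one. It is therefore the unique median for both band depth and modified band depth. For even $n$, the same construction makes it one of the tied medians.

### 3.3. Selecting an observed warping

No other equivariant rule for selecting a sample member does better, even in the uniform distance.

**Proposition 1.** *Suppose that $M$ is equivariant and always returns members of the sample. Then $\beta_\alpha(M,1)=\pi/2$ for every $\alpha\ge0$. If $d$ is replaced by the uniform distance, the corresponding bias has its maximal value $1$.*

The proof is in Appendix A.

## 4. Extension to other measures of smoothness and error

The transition at $\alpha=1$ can be located more finely. Let $\omega$ be continuous, increasing and concave on $[0,\infty)$, with $\omega(0)=0$. Put

$$|\gamma|_\omega=\|\log\dot\gamma\|_\infty+[\log\dot\gamma]_\omega,\qquad [F]_\omega=\sup_{t\ne t'}\frac{|F(t)-F(t')|}{\omega(|t-t'|)}.$$

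**Theorem 4.** *Use $|\cdot|_\omega$ in Definition 2. If $\omega(h)/h\to\infty$ as $h\downarrow0$, both conclusions of Theorem 1 hold. Otherwise, the largest breakdown point of an equivariant estimator is $\lceil n/3\rceil/n$.*

The threshold one third also separates bounded from unbounded error in slope.

**Theorem 5.** *Fix $\alpha\ge1$ and $\varepsilon>0$. There is an equivariant estimator for which $\|\log\dot\mu\|_\infty$ is bounded, over all estimates from samples with at least $n-k$ clean members, if and only if $n\ge3k+1$.*

Both theorems are proved in Appendix D.

## 5. Conclusion and discussion

We have determined the Fisher–Rao breakdown point compatible with the composition and inverse properties. Adding the inverse property lowers it from about one half to about one third when the clean warpings are controlled in $C^2$ or more strongly. Under weaker Hölder control, it lowers it to $1/n$.

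These are worst-case results for a distance that is sensitive to slopes. In the uniform distance, the pointwise median of an odd sample is equivariant and resists any minority of outliers. The distinction matters whenever the velocity of the template is of interest.

The minimum distortion median establishes attainability, but it searches over subsets and its output may have corners. We have not studied its efficiency, its large sample behavior, or the effect of registration noise. The best constant $\delta$ in Theorem 2 also remains undetermined.

## Appendix A. Proofs of the elementary results

### A.1. Proof of (2) and (3)

**Proof.** By the Cauchy–Schwarz inequality,

$$\|\dot\gamma-\dot\eta\|_1\le\|\sqrt{\dot\gamma}-\sqrt{\dot\eta}\|_2\,\|\sqrt{\dot\gamma}+\sqrt{\dot\eta}\|_2\le2d(\gamma,\eta).$$

If $|\log\dot\gamma|\le2u$, integrating $(\sqrt{\dot\gamma}-e^{-u})(e^u-\sqrt{\dot\gamma})\ge0$ gives $\int\sqrt{\dot\gamma}\ge1/\cosh u$. Therefore

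$$d(\gamma,\gamma_{id})\le\cos^{-1}(1/\cosh u)=\int_0^u\frac{dv}{\cosh v}\le u.$$

For (3), apply Cauchy–Schwarz separately on $E$ and $E^c$. □

### A.2. Proof of Proposition 1

**Proof.** Fix $\varepsilon>0$, $0<\rho<1/4$ and disjoint nondegenerate closed intervals $I_1,\dots,I_n\subset(0,1)$. Choose smooth warpings $h_i$ with $h_i(I_i)=[\rho/2,1-\rho/2]$. Let $\eta_j$ be a smooth warping equal to the identity outside $I_j$, with $\eta_j(t)>t$ in its interior. Take the $\eta_j$ so close to the identity that $|h_i\eta_jh_i^{-1}|_\alpha\le\varepsilon$ for all $i,j$.

Some $\eta_i$ belongs to $M(\eta_1,\dots,\eta_n)$. Pick $t$ in the interior of $I_i$. Choose a smooth warping $a$ that agrees with $h_i$ outside $I_i$ and satisfies $a(t)=\rho$ and $a(\eta_i(t))=1-\rho$.

For $j\ne i$, the warping $a\eta_ja^{-1}=h_i\eta_jh_i^{-1}$ is clean. By (4), $\mu=a\eta_ia^{-1}$ is an estimate for the transformed sample, and $\mu(\rho)=1-\rho$. Its uniform error is at least $1-2\rho$, and (3) gives $\cos d(\mu,\gamma_{id})\le2\sqrt\rho$. Let $\rho\downarrow0$. □

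## Appendix B. Proofs of the upper bounds

### B.1. A common obstruction

Indices $i,j$ now range over $0,\dots,m-1$, where $m\ge3$. Suppose that $n\le mk$ and that $\eta_j,a_i,b_i\in\Gamma$ satisfy

$$|a_i\eta_jb_i^{-1}|_\alpha\le\varepsilon\qquad(j\ne i).$$

Form a sample of size $n$ using each $\eta_j$ at most $k$ times, and let $\mu$ be one of its estimates. After the change of clocks $(a_i,b_i)$, at most $k$ members are not clean. By (4) and right invariance of $d$,

$$\operatorname{bias}_\alpha(M,k,\varepsilon)\ge\max_id(a_i\mu,b_i). \tag{7}$$

We will make the right side large for every $\mu$.

Let $X\in C^\infty[0,1]$ vanish at the endpoints and be positive between them. In this appendix $\tau_s$ denotes its flow, which is (5) when $X(t)=t(1-t)$. Each $\tau_s$ is a smooth warping, and $|\tau_s|_\alpha\to0$ as $s\to0$ for every $\alpha$. The coordinate

$$x(t)=\int_{1/2}^t\frac{du}{X(u)}$$

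maps $(0,1)$ onto $\mathbb R$ and satisfies $x\circ\tau_s=x+s$. Its inverse $\sigma$ has a positive continuous derivative with integral one.

Write $\langle u\rangle$ for the distance from $u$ to $\mathbb Z$. A **design** consists of real numbers $s_j,\xi_i,\theta_i$, depending on a parameter $K\to\infty$, such that:

- (D1) $s_j\to0$ and $|\xi_i|\to\infty$;
- (D2) $\xi_is_j\equiv\theta_i\pmod1$ whenever $j\ne i$;
- (D3) $\sum_i\xi_i\to0$ and $\langle\sum_i\theta_i\rangle\ge1/3$.

Put $w=1/(8m)$. A **peak** is a continuous $1$-periodic function $P$ that vanishes where $\langle u\rangle\ge w$ and has $P(0)=\|P\|_\infty>0$. A **trough** is the negative of a peak.

**Lemma 2.** *Let $P_0$ be a peak and $P_1,\dots,P_{m-1}$ troughs. There is $\delta>0$, depending only on these functions and $X$, with the following property. Suppose that, along a design, $a_i,b_i\in\Gamma$ satisfy*

$$\|\dot b_i-e^{P_i(\xi_ix)}\|_1\to0,\qquad\|\dot a_i-e^{P_i(\xi_ix-\theta_i)}\|_1\to0, \tag{8}$$

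*with norms taken in $t\in[0,1]$. Then, for all large $K$, every $\mu\in\Gamma_{ac}$ has $\max_id(a_i\mu,b_i)\ge\delta$.*

**Proof.** For $i\ge1$ put $\lambda_i=\exp\max(\|P_0\|_\infty,\|P_i\|_\infty)$. Define

$$\Psi(z_0,\dots,z_{m-1})=\min_{i\ge1}(z_0-\lambda_iz_i)_+.$$

This function is positively homogeneous of degree one. It is Lipschitz for the $\ell^1$ norm, with constant $\Lambda=\max_i\lambda_i$.

Let $H(u)=\Psi(e^{P_0(u_0)},\dots,e^{P_{m-1}(u_{m-1})})$. Then $H(0)>0$. If $H(u)>0$, then

$$P_0(u_0)-P_i(u_i)>\max(\|P_0\|_\infty,\|P_i\|_\infty)\qquad(i\ge1).$$

This forces $P_0(u_0)>0$ and $P_i(u_i)<0$, so $\langle u_i\rangle<w$ for every $i$, including $0$. In particular $\langle\sum_iu_i\rangle<1/8$. Writing $\xi=(\xi_i)$ and $\theta=(\theta_i)$, we obtain from (D3) that

$$H(\xi y-\theta)=0\quad\text{for all }y\text{ in a given bounded set, once }K\text{ is large.} \tag{9}$$

Hence $\int_0^1H(\xi x(t)-\theta)\,dt\to0$.

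Next choose an integer $Q$ such that $H(u)\ge H(0)/2$ whenever all $\langle u_i\rangle\le1/Q$. Divide the torus $\mathbb R^m/\mathbb Z^m$ into $Q^m$ equal boxes. For some box, the set $E$ of $y\in[0,1]$ with $\xi y$ in that box has measure at least $Q^{-m}$. Fix $y_0\in E$. On $E-y_0\subset[-1,1]$, all $\langle\xi_iy\rangle\le1/Q$. Thus, for every $K$,

$$\int_0^1H(\xi x(t))\,dt\ge\kappa:=\tfrac12H(0)Q^{-m}\min_{[-1,1]}\sigma'>0.$$

By (8), it follows that

$$\int\Psi(\dot b_0,\dots,\dot b_{m-1})-\int\Psi(\dot a_0,\dots,\dot a_{m-1})\ge\kappa-o(1).$$

Homogeneity and a change of variables show that the second integral is unchanged when every $a_i$ is replaced by $a_i\mu$. By (2), the difference is therefore at most $2\Lambda m\max_id(a_i\mu,b_i)$. Take $\delta=\kappa/(4\Lambda m)$. □

Our peaks and troughs come from a single map. For any $\lambda>0$ there is a smooth increasing diffeomorphism $\psi$ of $\mathbb R$, equal to the identity outside $(-w,w)$, with

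$$\psi(0)=0,\qquad\log\psi'(0)=\|\log\psi'\|_\infty=\lambda. \tag{10}$$

To obtain it, take $\psi'-1$ even and of integral zero, with a narrow positive part and a shallow negative part. For an integer $r$, the function $\log(\psi^r)'$ equals $r\lambda$ at zero and is bounded in modulus by $|r|\lambda$. Its periodic extension from $[-1/2,1/2]$ is thus a peak if $r>0$ and a trough if $r<0$.

### B.2. Proof of Theorem 1

We prove the theorem for any $\omega$ as in Section 4 with $\omega(h)/h\to\infty$. Taking $\omega(h)=h^\alpha$ covers $0<\alpha<1$. The case $\alpha=0$ follows from $|\gamma|_0\le|\gamma|_{1/2}$.

**Proof.** Let $m=n$ and $k=1$.

*Step 1: the design.* Choose distinct odd primes $p_j>K^2$ and put $q_i=\prod_{j\ne i}p_j$. The $q_i$ have greatest common divisor one, so $\sum_ir_iq_i=1$ for some integers $r_i$. Reduction modulo $p_i$ shows that $r_i\ne0$, and reduction modulo $2$ shows that $\sum_ir_i$ is odd. Set

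$$s_j=\frac K{2p_j},\qquad\xi_i=\frac{r_iq_i}K,\qquad\theta_i=\frac{r_i}2.$$

Then (D1) holds. Condition (D2) holds because $q_i/p_j$ is an odd integer for $j\ne i$. Finally, $\sum_i\xi_i=1/K$ and $\langle\sum_i\theta_i\rangle=1/2$, which gives (D3).

*Step 2: a flow that is slow near the endpoints.* Choose a locally finite smooth partition of unity $(\zeta_l)_{l\in\mathbb Z}$ on $(0,1)$, with compact supports. Arrange that $\zeta_l=1$ on a nondegenerate closed interval $J_l$, and that these intervals are in increasing order and tend to $0$ and $1$ as $l\to-\infty$ and $l\to\infty$.

For $l\ge1$, choose a smooth $\chi_l:[0,1]\to[0,1]$ that vanishes near the endpoints and equals one between $J_{-l}$ and $J_l$. Require its derivative to be supported in the middle thirds of $J_{\pm l}$. Put $N_l=\|\dot\chi_l\|_\infty+\|\ddot\chi_l\|_\infty$.

Now choose $\nu_l=\nu_{-l}\in(0,1]$ so small that $X=\sum_l\nu_l\zeta_l$ converges in $C^\infty[0,1]$ and

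$$\nu_l\le\tfrac13|J_{\pm l}|,\qquad N_l\nu_l/\omega(\nu_l)\to0\quad(l\to\infty). \tag{11}$$

This is possible because $h/\omega(h)\to0$. We use the flow of this $X$ and take $\eta_j=\tau_{s_j}$.

*Step 3: the clocks.* Fix smooth $1$-periodic functions $P_i$ with $\int_0^1e^{P_i}=1$. Define smooth warpings $b_{i,l}$ by

$$\dot b_{i,l}=Z_{i,l}^{-1}\exp\{\chi_lP_i(\xi_ix)\},$$

where $Z_{i,l}$ is the normalizing constant. Then $|\log\dot b_{i,l}|\le2\|P_i\|_\infty$.

Let $s=s_j-s_{j'}$ with $j,j'\ne i$, and take $K$ large enough that $|s|\le1$. Since $\xi_is\in\mathbb Z$, the chain rule gives

$$\big(\log(b_{i,l}\tau_sb_{i,l}^{-1})'\big)\circ b_{i,l}=\log\dot\tau_s+R_l,\qquad R_l=(\chi_l\circ\tau_s-\chi_l)P_i(\xi_ix). \tag{12}$$

If $\chi_l(\tau_s(t))\ne\chi_l(t)$, the trajectory from $t$ to $\tau_s(t)$ meets the middle third of $J_l$ or $J_{-l}$. By (11) it stays in that interval, so $\tau_s(t)=t+s\nu_l$ and $\dot x(t)=1/\nu_l$. At all other points $R_l=0$. Consequently

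$$\|R_l\|_\infty\le CN_l\nu_l,\qquad\operatorname{Lip}(R_l)\le CN_l,$$

where $C$ depends on $K$ and $P_i$ but not on $l$. Both $\omega(h)$ and $h/\omega(h)$ are nondecreasing, so

$$[R_l]_\omega\le CN_l\sup_{h>0}\frac{\min(h,2\nu_l)}{\omega(h)}\le\frac{2CN_l\nu_l}{\omega(\nu_l)}.$$

For fixed $K$, (11) now gives $\|R_l\|_\infty+[R_l]_\omega\to0$ as $l\to\infty$.

Also $\dot b_{i,l}\to e^{P_i(\xi_ix)}/Z_i$ in $L^1$ as $l\to\infty$, where $Z_i=\int_0^1e^{P_i(\xi_ix(t))}dt$. For any bounded measurable $1$-periodic $F$, Fejér's form of the Riemann–Lebesgue lemma gives

$$\int_0^1F(\xi_ix(t))\,dt=\int_{\mathbb R}F(\xi_iy)\sigma'(y)\,dy\longrightarrow\int_0^1F\qquad(K\to\infty). \tag{13}$$

In particular $Z_i\to1$.

By concavity of $\omega$, composition with $b_{i,l}^{-1}$ multiplies $[\,\cdot\,]_\omega$ by at most $e^{2\|P_i\|_\infty}$. Moreover $|\tau_s|_\omega\to0$ as $K\to\infty$. By (12), we can therefore choose $l=l(K)$ so that $b_i=b_{i,l(K)}$ satisfies

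$$\|\dot b_i-e^{P_i(\xi_ix)}\|_1\to0,\qquad|b_i\tau_{s_j-s_{j'}}b_i^{-1}|_\omega\to0\quad(j,j'\ne i).$$

Pick $j(i)\ne i$ and put $a_i=b_i\tau_{-s_{j(i)}}$. Then $|a_i\eta_jb_i^{-1}|_\omega\to0$ for $j\ne i$. By (D2) and substitution,

$$\big\|\dot a_i-e^{P_i(\xi_ix-\theta_i)}\dot\tau_{-s_{j(i)}}\big\|_1=\big\|\dot b_i-e^{P_i(\xi_ix)}\big\|_1.$$

Since $\dot\tau_{-s_{j(i)}}\to1$ uniformly, (8) holds.

*Step 4: arbitrary estimators.* Take $P_0$ to be the periodic extension of $\log\psi'$, and the other $P_i$ to be that of $\log(\psi^{-1})'$. These satisfy $\int_0^1e^{P_i}=1$. Lemma 2 and (7) show that the limiting bias is positive.

*Step 5: finite estimators.* Conjugation by $\tau_u$ fixes the sample $(\eta_j)$, so it permutes the set of estimates. If this set has $N$ elements, the permutation is trivial, because $\tau_u=(\tau_{u/N!})^{N!}$. Every estimate thus commutes with the whole flow. In the coordinate $x$ it commutes with all translations, so it equals $\tau_c$ for some $c=c(K)$.

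Fix $\rho>0$. Apply Step 3 with all $P_i$ equal to a function $P$ for which $e^P$ has mass less than $\rho$ on $\{u\in[0,1]:\langle u\rangle\ge w\}$. Put $E_i=\{t:\langle\xi_ix(t)\rangle<w\}$. By (13), $\int_{E_i^c}\dot b_i\le\rho$ for large $K$.

Suppose first that $|c|\le K/12$. Then $\langle\sum_i(\xi_ic-\theta_i)\rangle\ge1/4=2mw$, so $\langle\xi_ic-\theta_i\rangle\ge2w$ for some $i$. The map $\tau=\tau_{c-s_{j(i)}}$ then sends $E_i$ into $E_i^c$. Since $a_i\tau_c=b_i\tau$,

$$\int_{E_i}(a_i\tau_c)'=\int_{\tau(E_i)}\dot b_i\le\rho.$$

By (3), $\cos d(a_i\tau_c,b_i)\le2\sqrt\rho$.

Suppose instead that $|c|>K/12$. For any $i$,

$$\cos d(a_i\tau_c,b_i)\le e^{2\|P\|_\infty}\cos d(\tau_{c-s_{j(i)}},\gamma_{id}).$$

As $u\to\pm\infty$, $\tau_u$ tends pointwise on $(0,1)$ to $1$ or $0$, so $\cos d(\tau_u,\gamma_{id})\to0$ by (3). The right side is therefore below $2\sqrt\rho$ for large $K$.

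In both cases, apply (7) and let $\rho\downarrow0$. □

### B.3. Proof of Theorem 2

**Proof.** Take $m=3$ and $X(t)=t(1-t)$, so that $\sigma(y)=1/(1+e^{-y})$.

*Step 1: the design.* Let $K$ be even, let $F_j$ denote the $(K+j)$th Fibonacci number, and let $\phi=(1+\sqrt5)/2$. Define

$$s_j=K\Big(\frac{F_{j+1}}{F_j}-\phi\Big),\qquad(\xi_0,\xi_1,\xi_2)=\frac{(F_1F_2,\,-F_0F_2,\,-F_0F_1)}K,\qquad\theta_i=-K\xi_i\phi.$$

The ratios converge to $\phi$ exponentially fast, which gives (D1). Condition (D2) holds because $F_j$ divides $K\xi_i$ for $j\ne i$.

Cassini's identity reads $F_1^2-F_0F_2=F_1F_3-F_2^2=1$. It gives $\sum_i\xi_i=1/K$ and $\sum_i\theta_i=-\phi$. Since $\langle\phi\rangle>1/3$, (D3) holds. The identity also gives

$$s_2-s_1=\frac1{|\xi_0|},\qquad s_0-s_2=\frac1{|\xi_1|},\qquad s_0-s_1=\frac1{|\xi_2|}. \tag{14}$$

The smallest of these differences is $h=1/\xi_0$, and $K$ is an integer multiple of each.

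*Step 2: three maps of the line.* Let $T_s(y)=y+s$. With $\psi$ as in (10), put

$$\psi_z(y)=z+h\psi\big((y-z)/h\big),\qquad\Phi=\psi_{-K}\psi_K^{-1},\qquad G_j=T_{s_j}\Phi^{-j}\quad(j=0,1,2).$$

Fix $i$ and let $p=1/|\xi_i|$. Name the other two indices $j,l$ so that $s_l-s_j=p$, and put $r=l-j$. By (14), $r=1,-2,-1$ for $i=0,1,2$, respectively.

The maps $\psi_z$ with $z\in p\mathbb Z$ have disjoint supports and hence commute. The product

$$U=\prod_{z\in p\mathbb Z,\ -K\le z<K}\psi_z$$

therefore commutes with $\Phi$ and satisfies $T_pUT_{-p}=U\Phi^{-1}$. Define

$$B_i=U^r\Phi^{-l},\qquad A_i=T_{s_l}U^rT_{-s_l}=T_{s_j}U^r\Phi^{-r}T_{-s_j}.$$

The two expressions for $A_i$ give

$$A_iG_l=T_{s_l}B_i,\qquad A_iG_j=T_{s_j}B_i. \tag{15}$$

*Step 3: return to the interval.* Put $\eta_j=\sigma G_j\sigma^{-1}$, $a_i=\sigma A_i\sigma^{-1}$ and $b_i=\sigma B_i\sigma^{-1}$. These are smooth warpings, since near the endpoints they agree with maps in (5). By (15),

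$$a_i\eta_jb_i^{-1}=\tau_{s_j}\qquad\text{for all }j\ne i.$$

For any given $\alpha$ and $\varepsilon$, these warpings are clean once $K$ is large.

It remains to verify (8). Let $P_{i,K}$ be the periodic extension from $[-1/2,1/2]$ of

$$u\mapsto\log(\psi^r)'(u\xi_0/\xi_i).$$

The ratios $\xi_0/\xi_i$ have modulus at least one and converge to $1,-\phi,-\phi^2$. Hence $P_{i,K}$ converges uniformly to a function $P_i$, where $P_0$ is a peak and $P_1,P_2$ are troughs. Their supremum norms are $\lambda,2\lambda,\lambda$. For large $K$ and $|y|\le K-1$,

$$\log B_i'(y)=P_{i,K}(\xi_iy),\qquad\log A_i'(y)=P_{i,K}(\xi_iy-\theta_i). \tag{16}$$

Both $A_i$ and $B_i$ move points by at most $h$, and $|(\log\sigma')'|\le1$. Therefore

$$|\log\dot b_i-\log B_i'(x)|\le h,\qquad|\log\dot a_i-\log A_i'(x)|\le h. \tag{17}$$

Moreover, $\log A_i'$ and $\log B_i'$ are bounded in modulus by $4\lambda$. Since $h\to0$, bounded convergence gives (8).

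Fix one $\psi$ with $\lambda=1$. Lemma 2 supplies an absolute constant $\delta>0$, and (7) completes the proof. □

## Appendix C. Proofs for the minimum distortion median

### C.1. Proof of Lemma 1

**Proof.** Put $v=\log\dot a$ and

$$W_i=\big(\log(a\gamma_ib^{-1})'\big)\circ b=\log\dot\gamma_i+v\circ\gamma_i-\log\dot b.$$

By (6), each $W_i$ has variation and supremum norm at most $\varepsilon'$. We claim that the oscillation of $v$ on $I=[\gamma_1(t),\gamma_2(t)]$ is at most $\varepsilon+\varepsilon'$.

This is clear if $I$ is a point. Otherwise put $f=\gamma_2\gamma_1^{-1}$. The function

$$D=v\circ f-v=(W_2-W_1-\log\dot\gamma_2+\log\dot\gamma_1)\circ\gamma_1^{-1}$$

has variation at most $2(\varepsilon+\varepsilon')$. The map $f$ sends the left endpoint of $I$ to its right endpoint. Hence the intervals $f^j(I)$, $j\in\mathbb Z$, have disjoint interiors, and their lengths tend to zero as $j\to\pm\infty$.

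For $y,z\in I$, put $u_j=v(f^j(y))-v(f^j(z))$. Uniform continuity of $v$ gives $u_j\to0$ in both directions. Telescoping forward and backward,

$$2|u_0|\le\sum_{j\in\mathbb Z}|u_{j+1}-u_j|=\sum_{j\in\mathbb Z}|D(f^j(y))-D(f^j(z))|\le\operatorname{var}D.$$

This proves the claim. Finally,

$$\log\dot\gamma_0(t)=\log\dot\gamma_1(t)+W_0(t)-W_1(t)+v(\gamma_1(t))-v(\gamma_0(t)),$$

and the modulus of the right side is at most $\varepsilon+2\varepsilon'+(\varepsilon+\varepsilon')$. □

### C.2. Proof of Theorem 3

**Proof.** Finiteness and symmetry are immediate. The value $\Delta(S)$ is unchanged by right composition of the sample. It is unchanged by inversion because $V(a\gamma_i^{-1}b^{-1})=V(b\gamma_ia^{-1})$.

Each $\mu_S$ is formed by finitely many maxima and minima of warpings, so it is an increasing bi-Lipschitz bijection. Taking the median commutes with right composition. It also commutes with inversion: $\mu_S(t)\le y$ holds exactly when $t\le\gamma_i^{-1}(y)$ for a majority of $i\in S$. Thus $MD_k$ is equivariant.

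Call $i$ good if $V(\gamma_i)\le\varepsilon$. There are at least $n-k\ge2k+1$ good indices, so every selected $S$ has $\Delta(S)\le\varepsilon$. Given $\varepsilon'>\varepsilon$, choose $a,b$ with $V(a\gamma_ib^{-1})\le\varepsilon'$ for all $i\in S$.

Let $t$ be a point where $\mu_S$ is differentiable. Along some sequence of distinct points tending to $t$, the median agrees with one fixed $\gamma_j$, $j\in S$. Hence $\mu_S(t)=\gamma_j(t)$ and $\dot\mu_S(t)=\dot\gamma_j(t)$.

At least $k+1$ members of $S$ take a value at most $\mu_S(t)$ at $t$, and one of them is good. Likewise, some good member takes a value at least $\mu_S(t)$. Lemma 1, applied to $\gamma_j$ and these two members, gives

$$|\log\dot\mu_S(t)|\le2\varepsilon+3\varepsilon'.$$

Let $\varepsilon'\downarrow\varepsilon$ and apply (2). □

## Appendix D. Proofs of the extensions

### D.1. Proof of Theorem 4

**Proof.** The first case was proved in Appendix B.2. Otherwise, concavity shows that $\omega(h)/h$ lies between two positive constants on $(0,1]$. Thus $V(\gamma)\le C|\gamma|_\omega\le C'|\gamma|_1$, and Theorems 2 and 3 apply. □

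### D.2. Proof of Theorem 5

**Proof.** Sufficiency follows from Theorem 3. For $n\le3k$, use the construction of Appendix B.3 with arbitrary $\lambda>0$. By the argument leading to (7), it suffices to show that, for large $K$, no $\mu\in\Gamma_{ac}$ satisfies

$$\|\log(a_i\mu b_i^{-1})'\|_\infty\le\lambda/3,\qquad i=0,1,2.$$

Suppose that some $\mu$ does. The log-derivatives of $a_i$ and $b_i$ are bounded independently of $K$, so the same holds for $\mu$. Hence $y=x(\mu(1/2))$ lies in a bounded set independent of $K$.

Subtracting the chain-rule identities for $0$ and $i$ eliminates $\log\dot\mu$ and gives

$$\Big|\log\frac{\dot a_0}{\dot a_i}(\mu(t))-\log\frac{\dot b_0}{\dot b_i}(t)\Big|\le\frac{2\lambda}3.$$

This holds almost everywhere, and therefore everywhere by continuity. Take $t=1/2$ and put $u_i=\xi_iy-\theta_i$. By (16) and (17),

$$P_0(u_0)-P_1(u_1)\ge\tfrac73\lambda-o(1),\qquad P_0(u_0)-P_2(u_2)\ge\tfrac43\lambda-o(1).$$

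For large $K$ these differences exceed $2\lambda$ and $\lambda$, respectively. Then $H(\xi y-\theta)>0$, contradicting (9). □
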